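\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\db}{\mathbb{D}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xc}{\mathsf{xc}}
\newcommand{\fact}{\mathsf{fact}}
\newcommand{\fhtw}{\mathsf{fhtw}}
\newcommand{\subw}{\mathsf{subw}}
\newcommand{\emb}{\mathsf{emb}}
\newcommand{\lpexp}{\mathsf{lpe}}
\newcommand{\rk}{\mathsf{rk}_+}
\newcommand{\weight}{\mathbf{weight}}
\newcommand{\LPCQ}{\ensuremath{\mathit{LP(CQ)}}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\title{Factorized Linear Programs Are Near-Optimal\\ in the Worst Case for Chordal Join Queries}
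\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear program whose unknowns are the answers of a query can be shrunk by
factorizing it along a tree decomposition. We ask whether some other linear
reformulation can be much smaller. We consider self-join-free join queries, and
programs that can access the total weight on each value of each variable, and
possibly finer totals within single atoms. We prove a dichotomy. If the query is
chordal, then from every large database of $N$ tuples one can delete a vanishing
fraction of the tuples so that no sound reformulation is smaller than the
factorized one by more than a factor $N^\varepsilon$. For every other query this
fails by a factor $\Omega(N)$. It follows that the worst-case size exponent of a
chordal query is its fractional hypertree width. For all queries in our setting,
we place the exponent between the clique embedding power and the submodular
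width. The main tool is, for each fixed $k$ and $\varepsilon$, an almost complete
$k$-partite graph with parts of size $n$ in which \emph{every} set $A$ of
$k$-cliques has a clique versus stable set matrix of nonnegative rank at least
$|A|/n^\varepsilon$. We apply it to the unfolding of universal quantifiers and to
the $s$-measure of graph patterns with variable capacities. No complexity
assumption is used.
\end{abstract}

\tableofcontents

\section{Introduction}

Many optimization problems over a database are naturally written with one
unknown for each answer of a query. Capelli, Crosetti, Niehren and
Ramon~\cite{CCNR} built the language \LPCQ{} on this observation. A program in
their language accesses the unknowns only through \emph{weight expressions}, such
as the total weight of the answers with $x=a$. An \emph{interpretation} turns the
program into an ordinary linear program, by replacing weight expressions with
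linear sums and adding constraints. The \emph{natural interpretation} has one
variable per answer. Their \emph{factorized interpretation} has one variable per
projection of an answer on a bag of a tree decomposition. It has size
$O(N^{\fhtw})$ on databases of $N$ tuples, where $\fhtw$ is the fractional
hypertree width.

An interpretation need not come from a tree decomposition. It may use arbitrary
auxiliary variables and real coefficients, chosen with full knowledge of the
database. Can this freedom give much smaller programs? The question is sharpest
when a program asks for little. In the data mining application of~\cite{CCNR},
each weight expression fixes a single query variable. The program then sees only
a linear number of quantities, however many answers there are.

Our main contribution is a dichotomy for self-join-free join queries
(Theorem~\ref{thm:main}). We assume that each weight expression selects within
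one atom and that each query variable can be selected on. If the query is
chordal, then every large database becomes incompressible after the deletion of
at most $N^{1-\delta}$ tuples: no sound interpretation saves more than a factor
$N^\varepsilon$ over the factorized one. Since we only delete tuples, the result
respects all cardinality bounds, degree bounds and functional dependencies of the
original database. If the query is not chordal, the statement is false. We deduce
the exact worst-case exponent for chordal queries and for cycles, and we show
that the exponent is $1$ only for acyclic queries. For general non-chordal
queries we obtain upper and lower bounds that need not meet.

The lower bounds come from a statement about graphs which may be of independent
interest (Theorem~\ref{thm:core}). For fixed $k$, there is an almost complete
$k$-partite graph in which no set of $k$-cliques has a linear description much
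shorter than the list of its members. In particular, optimizing \emph{vertex}
weights over the $k$-cliques of a fixed $n$-vertex graph can require
$n^{k-\varepsilon}$ inequalities. The proof has two parts. We first show that a
certain function on a finite set is not a nonnegative combination of terms that
see $k-1$ parties completely and only a little of the last one. We then show that
a small linear program would produce such a combination.

\subsection{A Concrete Example}

A hospital has $n$ surgeons, $n$ anesthetists and $n$ nurses. Three tables record
which pairs can work together, so the possible teams are the answers of
\[
  Q(x,y,z)=R_1(x,y)\wedge R_2(y,z)\wedge R_3(x,z).
\]
The weight of a team is the number of hours that it works. Salaries and limits on
working time concern individuals. A program therefore uses only expressions such
as $\weight_{x=a}(Q)$, the workload of surgeon $a$, together with the total
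number of hours.

The natural and the factorized interpretation both have a variable for each team,
hence up to $\Theta(n^3)$ variables. This can be very wasteful. If all pairs are
compatible, then a vector of nonnegative workloads is realizable exactly when the
three professions have equal totals, and $3n$ variables suffice. We show that
declaring $O(n^{2-\delta})$ well-chosen pairs incompatible destroys almost all of
this saving. Every sound interpretation then has size $n^{3-\varepsilon}$ or
more, although it describes only $3n+1$ quantities.

\subsection{Related Work}

A sound interpretation is an extended formulation in the sense of
Yannakakis~\cite{Yan}, who related the size of such formulations to nonnegative
rank and introduced the clique versus stable set matrix. G\"o\"os~\cite{Goos}
proved a superpolynomial lower bound for this matrix when the size of the cliques
is unbounded. For fixed $k$, Gajarsk\'y, Hlin\v{e}n\'y and Tiwary~\cite{GHT}
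showed that the polytope of stable sets of size $k$, or equivalently of
$k$-cliques, can need size $n^{\Omega(\sqrt k)}$. We obtain the exact exponent
$k$. The case $k=2$ concerns edge polytopes and stable set polytopes of bipartite
graphs. There the published bounds that we know of are $O(n^2/\log n)$ and
$\Omega(n\log n)$~\cite{FKPT,AFFHM}; see also~\cite{HT}. Lower bounds on extended
formulations in terms of treewidth appear in~\cite{AFHMS,FMP}. They concern
Boolean variables and growing width, whereas we fix the query and let the data
grow.

For databases, Fan, Koutris and Zhao~\cite{FKZ24} gave tight bounds on semiring
circuits for sum-product queries in terms of entropic width. Berkholz and
Vinall-Smeeth~\cite{BV} proved lower bounds for factorized representations of
join results. These are bounds on circuits and do not cover arbitrary linear
programs. For non-chordal queries we use two known devices. The first is the
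clique embeddings of Fan, Koutris and Zhao~\cite{FKZ23}, which they used for
conditional lower bounds on running time. The second is the combination of
several tree decompositions, due to Marx~\cite{Marx} and to Abo Khamis, Ngo and
Suciu~\cite{ANS}.

Our proof follows the lifting approach of Chan, Lee, Raghavendra and
Steurer~\cite{CLRS}, in which the summands of a nonnegative factorization are
approximated by functions of few coordinates. The decomposition of
Lemma~\ref{lem:pieces} is the density-restoring method of~\cite{GLMWZ,KMR,GPW}.
The signed measure of Lemma~\ref{lem:measure} is a dual witness obtained by
truncated inclusion--exclusion, and Lemma~\ref{lem:tables} uses standard moment
and net arguments. The ingredients specific to this paper are the set families of
Section~\ref{sec:families} and a lifting argument that tolerates complete
knowledge of $k-1$ vertices. Together they avoid any loss in the exponent.

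\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:opt} states the
theorem on cliques and derives from it the dichotomy and the worst-case bounds.
The proof of the theorem on cliques is postponed to Sections~\ref{sec:patterns}
and~\ref{sec:lifting}, which do not mention databases.
Section~\ref{sec:applications} gives two applications.

\section{Preliminaries}
\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$. For a statement $P$, the number $[P]$ is $1$ if $P$
holds and $0$ otherwise. For a set $A$ of assignments of a set $X$ of variables
and for $Y\subseteq X$, we write $A_{|Y}$ for the set of their restrictions to
$Y$. Queries are fixed, and the constants in asymptotic notation may depend on
them.

\subsection{Join Queries and Tree Decompositions}

In this paper a \emph{query} is a self-join-free join query
$Q=R_1(X_1)\wedge\dots\wedge R_q(X_q)$. The relation symbols are distinct, and
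each atom has a nonempty set $X_i$ of distinct variables. We put $X=\bigcup X_i$.
The size $|\db|$ of a database is its number of tuples, and $Q(\db)$ is its set
of answers. We write $\db'\subseteq\db$ if $\db'$ is obtained by deleting tuples.

The \emph{primal graph} of $Q$ joins two variables when they share an atom. The
query is \emph{chordal} if this graph has no induced cycle of length at least
four. It is \emph{acyclic} if, in addition, every clique of the primal graph lies
within an atom~\cite{BFMY}.

A \emph{tree decomposition} of $Q$ is a tree whose nodes carry subsets of $X$,
called bags. Each $X_i$ must lie in a bag, and the nodes whose bags contain a
given variable must be connected. We use three standard facts~\cite{Gavril}.
Every clique of the primal graph lies in a bag. The graph that joins variables
sharing a bag is chordal. A chordal query has a decomposition whose bags are the
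maximal cliques of its primal graph, of which there are at most $|X|$.

For $Y\subseteq X$, let $\rho^*(Y)$ be the least total weight of a fractional
cover of $Y$ by atoms. Then $|Q(\db)_{|Y}|\le|\db|^{\rho^*(Y)}$~\cite{AGM}. With
$T$ ranging over tree decompositions and $B$ over the bags of $T$, the fractional
hypertree width and the submodular width are
\[
 \fhtw(Q)=\min_T\max_B\rho^*(B),\qquad \subw(Q)=\sup_h\min_T\max_B h(B).
\]
Here $h$ ranges over the monotone submodular functions on subsets of $X$ with
$h(\emptyset)=0$ and $h(X_i)\le1$ for all $i$.

\subsection{Interpretations and Their Size}

\begin{defi}
An \emph{interface} for $Q$ is a family $\cY$ of subsets of $X$ such that
$\emptyset\in\cY$, every member of $\cY$ lies within an atom, and every variable
belongs to a member of $\cY$.
\end{defi}

The interface lists the sets of variables that a weight expression may fix. The
weakest one consists of $\emptyset$ and the singletons. Let $A$ be a set of
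assignments of $X$. A weighting $w:A\to\Rp$ gives the expression
$\weight_{Y=\beta}$ the value
\[
  \sum_{\alpha\in A,\ \alpha_{|Y}=\beta}w(\alpha),
\]
for $Y\in\cY$ and any assignment $\beta$ of $Y$. The vectors of values obtained
in this way form the \emph{weight cone} of $A$.

An interpretation in the sense of~\cite{CCNR} supplies nonnegative variables,
linear constraints on them, and an affine expression in them for each weight
expression. It is \emph{sound} for $\cY$ if it preserves feasibility and optimal
value for all programs with interface $\cY$. A program can set every weight
expression equal to a prescribed constant. Soundness thus means exactly that the
attainable vectors of values form the weight cone of $Q(\db)$.

\begin{defi}
The \emph{size} of an interpretation is its number of variables plus its number
of inequality constraints. Equations are free. We write $\xc(A)$ for the least
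size of an interpretation that describes the weight cone of $A$, the interface
being understood. We put $\xc(\db)=\xc(Q(\db))$ and
\[
  \fact(\db)=\min_T\sum_{B\text{ bag of }T}|Q(\db)_{|B}|.
\]
\end{defi}

No uniformity is required: the best interpretation is chosen separately for each
database. The upper bound of Capelli, Crosetti, Niehren and Ramon takes the
following form in this notation.

\begin{thm}[{\cite[Sections 4.2 and 6]{CCNR}}]
\label{thm:ccnr}
If $A$ is the join of its projections on the bags of a tree decomposition of $Q$,
then $\xc(A)\le(1+|\cY|)\sum_B|A_{|B}|$. In particular
$\xc(\db)=O(\fact(\db))$.
\end{thm}

The factor $1+|\cY|$ accounts for attaching a leaf with bag $Y$ for each
$Y\in\cY$, as their construction requires. The weight cone of a union is the sum
of the weight cones, so we also have
\begin{equation}
\label{eq:union}
  \xc(A\cup A')\le\xc(A)+\xc(A').
\end{equation}

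\subsection{Nonnegative Rank}

The \emph{nonnegative rank} $\rk(M)$ is the least number of nonnegative rank-one
matrices whose sum is $M$.

\begin{lem}[\cite{Yan}]
\label{lem:yan}
Consider a polyhedron defined by equations and by $r$ inequalities, sign
constraints included. Let $\xi_t$ be points of it, and let $\varphi_S$ be affine
functions that are nonnegative on it. Then the matrix $(\varphi_S(\xi_t))_{S,t}$
has nonnegative rank at most $r+1$.
\end{lem}
\begin{proof}
By Farkas' lemma, each $\varphi_S$ agrees on the polyhedron with a nonnegative
combination of the constant $1$ and the slacks of the $r$ inequalities.
\end{proof}

\section{Optimality of the Factorized Interpretation}
\label{sec:opt}

\subsection{Incompressible Sets of Cliques}

Let $G$ be a $k$-partite graph with parts $V_1,\dots,V_k$. By a \emph{clique} of
$G$ we mean a tuple $t\in V_1\times\dots\times V_k$ of pairwise adjacent
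vertices. A stable set contains at most one vertex of a clique. For a set $A$ of
cliques and $\gamma\ge0$, we may therefore define the nonnegative matrix
\[
  M^\gamma_A(S,t)=1+\gamma-|S\cap t|\qquad(S\text{ stable in }G,\ t\in A).
\]

\begin{thm}[Incompressible cliques]
\label{thm:core}
For all $k\ge2$ and $\varepsilon>0$ there are $\delta,\eta>0$ such that, for all
sufficiently large $n$, some $k$-partite graph $G$ with parts of size $n$ has the
following properties.
\begin{enumerate}
\item At most $n^{2-\delta}$ pairs between any two parts are non-adjacent.
\item For every set $A$ of cliques and every $\gamma\in[0,\eta]$, we have
  $\rk(M^\gamma_A)\ge|A|/n^{\varepsilon}$.
\end{enumerate}
\end{thm}

The first property implies that $G$ has $(1-o(1))n^k$ cliques. The second should
be compared with the trivial upper bound $|A|$. We prove the theorem in
Sections~\ref{sec:patterns} and~\ref{sec:lifting}, and first draw its
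consequences.

\subsection{The Dichotomy}

\begin{thm}
\label{thm:main}
Let $Q$ be a self-join-free join query and let $\cY$ be any interface for $Q$.
\begin{enumerate}
\item Suppose that $Q$ is chordal. For every $\varepsilon>0$ there is $\delta>0$
  such that from every sufficiently large database $\db$ one can delete at most
  $|\db|^{1-\delta}$ tuples and obtain a database $\db'$ with
  \[ \xc(\db')\ge\fact(\db)/|\db|^\varepsilon. \]
\item Suppose that $Q$ is not chordal. There are arbitrarily large databases
  $\db$ such that $\fact(\db)=\Omega(|\db|^2)$, while $\xc(\db')=O(|\db|)$ for
  all $\db'\subseteq\db$.
\end{enumerate}
\end{thm}

Since $\fact(\db')\le\fact(\db)$, the first part implies that the factorized
interpretation is optimal on $\db'$ up to a factor $O(|\db|^\varepsilon)$.

\begin{proof}[Proof of the first part]
Put $n=|\db|$. We may assume $Q(\db)\ne\emptyset$. Choose a maximal clique $K$ of
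the primal graph for which $A=Q(\db)_{|K}$ is largest. By chordality,
$\fact(\db)\le|X|\,|A|$. Let $k=|K|$. If $k\ge2$, let $G$ be given by
Theorem~\ref{thm:core} for $\varepsilon/2$, with constant $\delta_0$ and with
parts $(V_x)_{x\in K}$. If $k=1$, take $n$ isolated vertices and $\delta_0=1$.
The rank bound for $\gamma=0$ still holds in that case, as the matrix contains an
identity matrix of full width.

Each $x\in K$ takes at most $n$ values in the answers. Map these values into
$V_x$ by a uniformly random injection $\lambda_x$, independently for each $x$.
Delete a tuple from the relation of an atom if it gives two variables of $K$
values whose images are non-adjacent. Any two variables of $K$ share an atom.
Hence an answer $\alpha$ survives exactly when
$\lambda(\alpha)=(\lambda_x(\alpha(x)))_{x\in K}$ is a clique of $G$.

Each tuple is deleted with probability at most $k^2n^{-\delta_0}$. Each element
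of $A$ fails to be mapped to a clique with at most the same probability. By
Markov's inequality, for large $n$ we can fix the injections so that at most
$n^{1-\delta_0/2}$ tuples are deleted and the set $A'=\lambda(Q(\db'))$ has at
least $|A|/2$ elements.

For a stable set $S$ of $G$, consider
\[
  \varphi_S=\weight_{\emptyset}
   -\sum_{x\in K}\ \sum_{a:\ \lambda_x(a)\in S}\weight_{x=a},
\]
where $\weight_\emptyset$ is the total weight. Every variable lies in a member of
$\cY$, so $\varphi_S$ is a linear function on the weight cone of $Q(\db')$. On
the unit weighting of an answer $\alpha$, its value is
$1-|S\cap\lambda(\alpha)|\ge0$. It is thus nonnegative on the whole cone, and
Lemma~\ref{lem:yan} gives $\xc(\db')+1\ge\rk(M^0_{A'})$. The cone has more than
one point, so $\xc(\db')\ge1$. Therefore
\[
  \xc(\db')\ge\frac{|A'|}{2n^{\varepsilon/2}}
   \ge\frac{\fact(\db)}{4|X|\,n^{\varepsilon/2}}\ge\frac{\fact(\db)}{n^\varepsilon}
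\]
for large $n$. We take for $\delta$ the least value of $\delta_0/2$ over all
$k\le|X|$.
\end{proof}

\begin{proof}[Proof of the second part]
Let $Z$ be an induced cycle of length at least four in the primal graph. For each
pair $P$ of non-adjacent variables of $Z$, define a product set
$A_P=\prod_{x\in X}D_{P,x}$ as follows. The set $D_{P,x}$ has $n$ elements if
$x\in P$ and one element otherwise. For $x\in Z$, the sets $D_{P,x}$ are disjoint
for different $P$. For $x\notin Z$, they all equal $\{0\}$. In $\db$, the
relation of an atom is the union of the projections of the sets $A_P$ on that
atom.

No atom contains such a pair $P$, so $|\db|=\Theta(n)$. Consecutive variables of
$Z$ share an atom, which forces their values to come from the same $P$. Hence
$Q(\db)=\bigcup_PA_P$. The graph of variables sharing a bag is chordal, so every
tree decomposition has a bag containing some $P$. This gives
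$\fact(\db)\ge n^2$.

Now let $\db'\subseteq\db$ and $P=\{x,y\}$. The set $Q(\db')\cap A_P$ is the
answer set of a database, namely the restriction of $\db'$ to the projections of
$A_P$. The two bags $X\setminus\{x\}$ and $X\setminus\{y\}$ form a tree
decomposition, and this set has at most $n$ projections on each of them.
Theorem~\ref{thm:ccnr} and~\eqref{eq:union} give $\xc(\db')=O(n)$.
\end{proof}

\subsection{Worst-Case Size}

Let $\lpexp(Q,\cY)$ be the infimum of the numbers $c\ge0$ such that
$\xc(\db)=O(|\db|^c)$ over all nonempty databases.

We recall a definition from~\cite{FKZ23}. A \emph{clique embedding} of order
$k\ge3$ is a sequence $Z_1,\dots,Z_k$ of nonempty sets of variables, each
connected in the primal graph, such that any two of them meet a common atom. Its
\emph{depth} is the largest number of indices $i$ for which $Z_i$ meets one fixed
atom. The \emph{clique embedding power} $\emb(Q)$ is the supremum of the ratio of
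order to depth.

\begin{thm}
\label{thm:exponent}
For every self-join-free join query $Q$ and every interface $\cY$,
\[
  \emb(Q)\le\lpexp(Q,\cY)\le\subw(Q).
\]
If $Q$ is chordal, then $\lpexp(Q,\cY)=\fhtw(Q)$.
\end{thm}
\begin{proof}
\emph{Chordal queries.} The upper bound follows from Theorem~\ref{thm:ccnr}. For
the lower bound, some maximal clique $K$ has $\rho^*(K)\ge\fhtw(Q)$. By duality
there are numbers $v_x\ge0$, zero outside $K$, that sum to $\rho^*(K)$ overall and
to at most $1$ on each atom. Give $x$ a domain of size $\lceil n^{v_x}\rceil$ and
let all relations be complete. Then $|\db|=O(n)$. Also
$\fact(\db)\ge n^{\rho^*(K)}$, because $K$ lies in a bag of every decomposition.
Now apply Theorem~\ref{thm:main}.

\emph{General lower bound.} We apply the reduction of~\cite{FKZ23} to the graph
$G$ of Theorem~\ref{thm:core}. Fix an embedding of order $k$ and depth $b$. A
value of $x$ consists of one vertex of $V_i$ for each $i$ with $x\in Z_i$. The
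relation of an atom has one tuple for each choice of pairwise adjacent vertices
$v_i\in V_i$, where $i$ ranges over the indices for which $Z_i$ meets the atom.
Thus $|\db|=O(n^b)$. In any answer, all variables of $Z_i$ carry the same vertex
of $V_i$, by connectedness. The answers are therefore in bijection with the
cliques of $G$. Each vertex of the clique can be read from a single variable, so
$1-|S\cap t|$ is again given by a linear function on the weight cone.
Lemma~\ref{lem:yan} yields $\xc(\db)\ge(1-o(1))n^{k-\varepsilon}-1$, and hence
$\lpexp(Q,\cY)\ge k/b$.

\emph{General upper bound.} We use the greedy argument of~\cite{ANS}. Assume
$|\db|\ge2$ and go through the answers in any order. For an answer $\alpha$, let
$\mathcal B_\alpha$ be the family of sets of variables on which $\alpha$ agrees
with some answer kept earlier. Keep $\alpha$ unless $\mathcal B_\alpha$ contains
all the bags of some tree decomposition.

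Let $P$ be a nonempty set of kept answers having the same family $\mathcal B$.
Every decomposition has a bag outside $\mathcal B$, and the members of $P$ are
pairwise distinct on that bag. Let $h(Y)$ be the entropy, in base $|\db|$, of the
restriction to $Y$ of a uniform member of $P$. This function is admissible in the
definition of $\subw$, so $|P|\le|\db|^{\subw(Q)}$. The number of families
$\mathcal B$ is bounded, so $O(|\db|^{\subw(Q)})$ answers are kept.

For a decomposition $T$, let $A_T$ be the join of the projections of the kept
answers on its bags. Each atom lies in a bag, so $A_T\subseteq Q(\db)$. Every
answer, kept or not, lies in some $A_T$. There are boundedly many sets of bags,
and we conclude by Theorem~\ref{thm:ccnr} and~\eqref{eq:union}.
\end{proof}

For the cycle query of length $\ell$, both $\emb$ and $\subw$ equal
$2-1/\lceil\ell/2\rceil$~\cite{FKZ23}. This is therefore its exact exponent, for
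every interface.

\begin{cor}
For every self-join-free join query $Q$ and every interface $\cY$, we have
$\lpexp(Q,\cY)=1$ if and only if $Q$ is acyclic.
\end{cor}
\begin{proof}
An acyclic query is chordal and has $\fhtw=1$. A chordal query that is not
acyclic has a clique $K$ lying in no atom, so
$\fhtw(Q)\ge\rho^*(K)\ge|K|/(|K|-1)$. If $Q$ is not chordal, cut an induced cycle
of length at least four into three arcs. An atom contains at most two variables
of this cycle, so $\emb(Q)\ge3/2$.
\end{proof}

\section{Conjunctions on Sparse Patterns}
\label{sec:patterns}

This section gives the finite obstruction behind Theorem~\ref{thm:core}. There
are $k$ parties, which hold disjoint sets of cells. A party is active if it holds
a member of a prescribed family, and the families are such that at most one party
can be active. We show that the slack of this inequality has no decomposition
into simple nonnegative terms.

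Fix integers $k,C\ge2$. The integer $\ell$ will be large in terms of both. Put
\[
  \tau=C^3\ell,\qquad W=4kC^2\ell.
\]
The parties will hold at most $W$ cells in total, and a term may inspect $\tau/2$
cells. It is essential for Section~\ref{sec:lifting} that the ratio
$\tau/W=C/(4k)$ can be made arbitrarily large.

\subsection{Cross-Intersecting Families}
\label{sec:families}

\begin{lem}
\label{lem:families}
There is a set of cells, partitioned into at most $4C^4\ell$ \emph{lines} of
$\ell$ cells each, where every line is either a \emph{row} or a \emph{column},
and there are families $\mathcal A,\mathcal B$ of sets of cells, of sizes between
$\ell$ and $3C^2\ell$, with the following properties.
\begin{enumerate}
\item Every member of $\mathcal A$ meets every member of $\mathcal B$.
\item A set of at most $\tau$ cells that contains no column is disjoint from some
  member of $\mathcal A$.
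\item A set of at most $\tau$ cells that contains no row is disjoint from some
  member of $\mathcal B$.
\end{enumerate}
\end{lem}
\begin{proof}
Take $C^2+1$ blocks, each made of $C\ell$ rows and $C^2\ell$ columns. All lines
are pairwise disjoint; in particular rows do not meet columns. A member of
$\mathcal A$ chooses one block, and consists of a whole row of that block and one
cell from each of its columns. A member of $\mathcal B$ takes from every block
either a whole column or one cell from each row, and uses the second option in at
most $C$ blocks. The bounds on the sizes are immediate. The first property is
seen in the block chosen by the member of $\mathcal A$.

Let $|J|\le\tau$. There are more than $\tau$ rows, so some row avoids $J$. If $J$
contains no column, we complete this row to a member of $\mathcal A$ avoiding
$J$. Next suppose that $J$ contains no row. At most $\tau/(C^2\ell)=C$ blocks
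have all their columns met by $J$. In these blocks we take a cell outside $J$
from each row. In every other block we take a column avoiding $J$.
\end{proof}

Let $\Gamma$ be a disjoint union of copies of this set, one for each pair $i<j$
in $[k]$. In the copy for $i<j$, party $i$ owns the columns and uses
$\mathcal A$, while party $j$ owns the rows and uses $\mathcal B$. Let $L_i$ be
the union of the lines owned by $i$. The sets $L_i$ are pairwise disjoint. A
member of $\cF_i$ is a union of $k-1$ sets, one from the family used by $i$ in
each copy that involves $i$. Lemma~\ref{lem:families} gives the following.
\begin{itemize}
\item[(F1)] The members of $\cF_i$ have between $\ell$ and $W-\ell$ cells.
\item[(F2)] For $i\ne j$, every member of $\cF_i$ meets every member of $\cF_j$.
\item[(F3)] A set of at most $\tau$ cells that contains no line of $i$ is
  disjoint from some member of $\cF_i$.
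\end{itemize}

A \emph{pattern} is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of pairwise
disjoint subsets of $\Gamma$. Its size is $|\sigma|=\sum_i|\sigma_i|$. Party $i$
is \emph{active} in $\sigma$ if $\sigma_i$ contains a member of $\cF_i$. By (F2),
the function
\[
  F(\sigma)=1-\#\{i: i\text{ is active in }\sigma\}
\]
takes its values in $\{0,1\}$. Let $\Pi$ be the set of patterns of size at most
$W$.

\begin{defi}
An \emph{$i$-term} is a function on $\Pi$ of the form
\[
  \sigma\mapsto[\sigma_j=\rho_j\text{ for all }j\ne i]\cdot[\sigma_i\cap J=U],
\]
where the $\rho_j$ are fixed sets, $U\subseteq J\subseteq\Gamma$ and
$|J|\le\tau/2$. We denote by $\cK$ the cone of nonnegative combinations of
$i$-terms, with $i$ ranging over $[k]$.
\end{defi}

\begin{prop}
\label{prop:cone}
If $\ell$ is sufficiently large in terms of $k$ and $C$, then the restriction of
$F$ to $\Pi$ does not belong to $\cK$.
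\end{prop}

The idea is that an $i$-term must certify that $i$ is inactive, and by (F3) it
must then find a whole line empty. We construct a signed measure of mass one
under which every line appears to be occupied, although the measure is supported
on very small sets.

\subsection{A Signed Measure}

There are at most $2k^2C^4\ell$ lines. Put
\[
  g=4^{k+1},\qquad s=3gC^3,\qquad h=\lceil\log_2(2k^2C^4\ell+1)\rceil.
\]
There are then at most $2^{hs}$ sets of at most $s$ lines. As $h=O(\log\ell)$, we
can and do take $\ell$ so large that
\begin{equation}
\label{eq:ell}
  (k+3g)hs<\ell.
\end{equation}
For a signed measure $\Lambda$ on a finite set and a function $f$, we write
$\Lambda(f)=\sum_Z\Lambda(Z)f(Z)$ and $\|\Lambda\|=\sum_Z|\Lambda(Z)|$.

\begin{lem}
\label{lem:measure}
For each $i$ there is a signed measure $\Lambda_i$ on the subsets of $L_i$ of
size at most $hs$, with $\Lambda_i(1)=1$ and $\|\Lambda_i\|\le4^{hs}$, that has
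the following property. Let $f$ be a nonnegative combination of functions
$Z\mapsto[Z\cap J=U]$, where $U\subseteq J$, $|J|\le\tau$, and $J\setminus U$
contains a line of $i$. If $f(Z)\le1$ for all $Z\subseteq L_i$ with
$|Z|\le3ghs$, then
\[
  |\Lambda_i(f)|\le2(2e/g)^{hs}.
\]
\end{lem}
\begin{proof}
Choose independently a uniform subset of size $h$ in each line of $i$. For a set
$I$ of lines of $i$, let $H_I$ be the union of the subsets chosen in these lines.
Define
\[
  \Lambda_i(f)=\E\sum_{|I|\le s}(-1)^{|I|}\sum_{Z\subseteq H_I}(-1)^{|Z|}f(Z).
\]
The bounds on the support and the norm are clear. For $f=1$ only $I=\emptyset$
contributes, so $\Lambda_i(1)=1$.

Consider one function $\chi(Z)=[Z\cap J=U]$ of the combination. We have
\[
  \sum_{Z\subseteq H_I}(-1)^{|Z|}\chi(Z)=(-1)^{|U|}\,[U\subseteq H_I\subseteq J].
\]
Let $\lambda$ be a line of $i$ contained in $J\setminus U$. If $\lambda\notin I$,
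then the right-hand side is the same for $I$ and for $I\cup\{\lambda\}$. These
two contributions cancel whenever $|I|<s$. Hence
\begin{equation}
\label{eq:cancel}
  |\Lambda_i(\chi)|\le\sum_{|I|=s}\Pr[U\subseteq H_I\subseteq J].
\end{equation}

Fix $I$ with $|I|=s$ and put $\theta=gh/\ell\le1/2$. Let $Z$ contain each cell of
the lines of $I$ independently with probability $\theta$. We claim that
\begin{equation}
\label{eq:compare}
  \Pr[U\subseteq H_I\subseteq J]\le2(e/g)^{hs}\,
  \Pr[Z\cap J=U\text{ and }|Z|\le3ghs].
\end{equation}
We may assume that $U$ lies in the lines of $I$ and that $|U|\le hs$, as the
left-hand side is zero otherwise. The set $H_I$ is uniform among
$\binom\ell h^s\ge(\ell/h)^{hs}$ sets of size $hs$. The number of sets of this
size between $U$ and $J$ is
\[
  \binom{|J|-|U|}{hs-|U|}\le\theta^{|U|-hs}(1+\theta)^\tau.
\]
The left-hand side of~\eqref{eq:compare} is thus at most
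$\theta^{|U|}e^{\theta\tau}g^{-hs}$. On the other hand,
\[
  \Pr[Z\cap J=U]\ge\theta^{|U|}(1-\theta)^\tau\ge\theta^{|U|}e^{-2\theta\tau}.
\]
The set $Z\setminus J$ is independent of this event and has expected size at most
$ghs$. So, conditionally on the event, $|Z|\le hs+2ghs\le3ghs$ with probability
at least $1/2$. Since $3\theta\tau=hs$, inequality~\eqref{eq:compare} follows.

Multiply~\eqref{eq:compare} by the coefficient of $\chi$ and sum over the
combination. The right-hand sides add up to $2(e/g)^{hs}$ times the expectation
of $f(Z)\,[\,|Z|\le3ghs\,]$, and this expectation is at most $1$. Summing over
the at most $2^{hs}$ sets $I$ in~\eqref{eq:cancel} gives the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cone}}

Suppose that $F=F_1+\dots+F_k$ on $\Pi$, where $F_i$ is a combination of
$i$-terms with positive coefficients. Fix $i$, and fix sets $\rho_j\subseteq L_j$
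of size at most $hs$ for $j\ne i$. For $Z\subseteq L_i$ with $|Z|\le3ghs$, let
$f(Z)$ be the value of $F_i$ on the pattern with $\sigma_i=Z$ and
$\sigma_j=\rho_j$ for $j\neq i$. This pattern has size less than $\ell$
by~\eqref{eq:ell}, so it belongs to $\Pi$. We have $f(Z)\le1$ because $F_i\le F$.

Consider a term of $F_i$ that is nonzero on one of these patterns, and let $J$
and $U$ be its sets. Then $U\subseteq L_i$ and $|U|\le3ghs$. We claim that
$J\setminus U$ contains a line of $i$. If not, then
\[
  J'=(J\setminus U)\cup\bigcup_{j\ne i}\rho_j
\]
contains no line of $i$ either, since the sets $\rho_j$ avoid $L_i$. Moreover
$|J'|\le\tau/2+\ell\le\tau$. By (F3), some $M\in\cF_i$ avoids $J'$. Put
$\sigma_i=U\cup M$ and $\sigma_j=\rho_j$ for $j\ne i$. These sets are pairwise
disjoint, and $|\sigma|\le W$ by (F1) and~\eqref{eq:ell}. The term equals $1$ on
$\sigma$, whereas $F(\sigma)=0$. This contradiction proves the claim.

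Lemma~\ref{lem:measure} therefore applies to $f$, for every choice of the sets
$\rho_j$. Let $\Lambda=\Lambda_1\otimes\dots\otimes\Lambda_k$. We obtain
\[
  |\Lambda(F_i)|\le4^{(k-1)hs}\cdot2(2e/g)^{hs}=2(e/8)^{hs}\le2^{1-hs}<1/k.
\]
But $\Lambda$ is supported on patterns of size less than $\ell$, and on these
$F=1$ by (F1). So $1=\Lambda(F)=\sum_i\Lambda(F_i)<1$, a contradiction. \qed

\section{From Patterns to Graphs}
\label{sec:lifting}

We now prove Theorem~\ref{thm:core}. We build a graph in which each clique,
together with a random stable set, produces a random pattern. We then show that a
factorization with few summands would, for some clique, give an approximation of
$F$ inside $\cK$.

Fix $k$ and $\varepsilon$. Put $a=\lceil6k/\varepsilon\rceil$ and
$C=80k\cdot12^k(ka+1)$, and fix $\ell$ as in Proposition~\ref{prop:cone}. This
fixes $\Gamma$, $W$ and $\tau$. With $j_0=(ka+1)W$ we have
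\begin{equation}
\label{eq:tau}
  10\cdot12^k j_0=\tau/2.
\end{equation}
For large $n$, let
\[
  d=\lceil n^{1/(aW)}\rceil,\qquad p=d^{-0.6},\qquad m=d^{W+3}.
\]
Then $n\le d^{aW}$ and $n^\varepsilon\ge d^{5kW}$. Throughout this section $n$ is
sufficiently large. Every $o(1)$ tends to zero with $n$ at a rate that depends
only on $k$ and $\varepsilon$.

\subsection{Constructing the Graph}

Let $V_1,\dots,V_k$ be disjoint sets of size $n$. Each vertex $v$ will receive a
\emph{table} $R_v\subseteq\Gamma\times[d]$. Two vertices in different parts are
adjacent in $G$ when their tables are disjoint.

Let $\Omega=[d]^\Gamma$, with the uniform distribution. For $\omega\in\Omega$,
put
\[
  v(\omega)=\{c\in\Gamma:(c,\omega_c)\in R_v\}.
\]
If $t$ is a clique, then $t(\omega)=(t_1(\omega),\dots,t_k(\omega))$ is a
pattern. Let $S_\omega$ consist of the vertices $v\in V_i$, for $i\in[k]$, such
that $v(\omega)$ contains a member of $\cF_i$. By (F2) this set is stable, and
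\begin{equation}
\label{eq:slack}
  1-|S_\omega\cap t|=F(t(\omega)).
\end{equation}

A distribution $\mu$ on $\Omega$ is \emph{spread outside $J\subseteq\Gamma$} if
$\Pr_\mu[\omega_I=z]\le d^{-0.9|I|}$ for all $I\subseteq\Gamma\setminus J$ and
all $z\in[d]^I$. The next lemma says that such a distribution can be correlated
with only a few vertices.

\begin{lem}
\label{lem:tables}
The tables can be chosen so that the following hold.
\begin{itemize}
\item[\rm(T1)] At most $n^{2-\delta}$ pairs between any two parts are
  non-adjacent, where $\delta=1/(10aW)$.
\item[\rm(T2)] For every vertex $v$ and every cell $c$, there are $(1+o(1))pd$
  values $z$ with $(c,z)\in R_v$.
\item[\rm(T3)] For every $J$ and every distribution $\mu$ spread outside $J$,
  there is a set $E$ of at most $m$ vertices with the following property. Let
  $t\in V_1\times\dots\times V_k$, and let
  $I_1,\dots,I_k\subseteq\Gamma\setminus J$ be pairwise disjoint sets of total
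  size $q\le W+1$, with $I_i=\emptyset$ whenever $t_i\in E$. Then
  \[ \Pr_{\omega\sim\mu}[I_i\subseteq t_i(\omega)\text{ for all }i]=(1+o(1))p^q. \]
\end{itemize}
\end{lem}
\begin{proof}
Put each pair $(c,z)$ in each table independently with probability $p$. We show
that each property holds with probability $1-o(1)$.

Two tables intersect with probability at most $|\Gamma|dp^2=|\Gamma|d^{-0.2}$.
As $d^{-0.1}\le n^{-\delta}$, Markov's inequality gives (T1). Property (T2)
follows from the Chernoff bound, since $pd=d^{0.4}$ and $n$ is polynomial in $d$.

For (T3), a \emph{shape} is a nonempty set $I\subseteq\Gamma$ of size at most
$W+1$ together with a map $\pi:I\to[k]$. There are $O(1)$ shapes. Fix a shape, a
function $\nu:[d]^I\to[0,d^{-0.9|I|}]$, and a partial tuple
$t=(t_i)_{i\in\pi(I)}$ with $t_i\in V_i$. Define
\[
  \Phi(\nu,t)=\sum_{z\in[d]^I}\nu(z)\prod_{c\in I}\xi_{c,z_c},
  \qquad\text{where}\quad
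  \xi_{c,y}=\frac{[(c,y)\in R_{t_{\pi(c)}}]}{p}-1.
\]
The variables $\xi_{c,y}$ are independent and centered, and
$\E|\xi_{c,y}|^j\le p^{1-j}$ for $j\ge2$.

Let $b=20(k+1)aW$. For a fixed cell $c$, the expectation of
$\xi_{c,y_1}\cdots\xi_{c,y_{2b}}$ vanishes unless each value among
$y_1,\dots,y_{2b}$ occurs at least twice. In that case there are $u\le b$
distinct values, and the expectation has absolute value at most $p^{u-2b}$. There
are at most $(2b)^{2b}$ partitions of $[2b]$, and $dp\ge1$. Hence
\[
  \sum_{y\in[d]^{2b}}|\E\,\xi_{c,y_1}\cdots\xi_{c,y_{2b}}|
  \le(2b)^{2b}d^bp^{-b}=(2b)^{2b}d^{1.6b}.
\]
Expanding the power and using the bound on $\nu$, we get
$\E\,\Phi^{2b}\le((2b)^{2b}d^{-0.2b})^{|I|}$. Call $t$ \emph{bad} for $\nu$ if
$|\Phi(\nu,t)|>d^{-0.05}$. By Markov's inequality this has probability at most
$(2b)^{2b}d^{-0.1b}\le n^{-k-1}$.

Call $\nu$ \emph{rounded} if its values are multiples of $d^{-2|I|}$. There are
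$\exp(O(d^{W+1}\log d))$ rounded functions. Put $m_0=d^{W+2}$. Pairwise
vertex-disjoint partial tuples are bad independently. So, for a fixed $\nu$, the
probability that there exist $m_0$ pairwise disjoint bad ones is at most
$n^{km_0}n^{-(k+1)m_0}=n^{-m_0}$. With probability $1-o(1)$, this happens for no
shape and no rounded $\nu$. In that case, for each shape and each rounded $\nu$,
a maximal disjoint family of bad partial tuples has at most $km_0$ vertices.
These vertices meet every bad partial tuple.

Now let $\mu$ be spread outside $J$. For each shape with $I\cap J=\emptyset$, let
$\mu_I$ be the marginal of $\mu$ on $[d]^I$, and round its values down. This
changes $\Phi$ by at most $d^{|I|}d^{-2|I|}p^{-|I|}\le d^{-0.4}$. Let $E$ be the
union, over these shapes, of the vertex sets found above. Then
$|E|=O(m_0)\le m$, and $\Phi(\mu_I,t)=o(1)$ for every partial tuple $t$ that
avoids $E$. Finally, the probability in (T3), divided by $p^q$, equals
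\[
  1+\sum_{\emptyset\ne I\subseteq I_1\cup\dots\cup I_k}\Phi(\mu_I,t),
\]
where each shape maps the cells of $I_i$ to $i$. This is $1+o(1)$.
\end{proof}

We fix such tables. Property (T1) is the first assertion of
Theorem~\ref{thm:core}.

\subsection{Pieces and Profiles}

A \emph{piece} with \emph{fixed set} $J$ is a nonzero function $f:\Omega\to\Rp$
such that $\omega_J$ is constant on its support and the distribution proportional
to $f$ is spread outside $J$. For each piece, given together with its fixed set,
we fix a set $E(f)$ as in (T3). The following decomposition is
standard~\cite{GLMWZ,KMR,GPW}.

\begin{lem}
\label{lem:pieces}
Let $j\ge1$. Every $f:\Omega\to[0,1]$ is the sum of a nonnegative function of
mean at most $d^{-j}$ and of at most $2^{|\Gamma|}d^{10j}$ pieces, each with a
fixed set of size at most $10j$.
\end{lem}
\begin{proof}
Suppose that the current remainder $f'$ has mean more than $d^{-j}$, and let
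$\mu$ be the distribution proportional to it. Among the pairs $(J,z)$ with
$\Pr_\mu[\omega_J=z]\ge d^{-0.9|J|}$, choose one with $J$ maximal under
inclusion. Such pairs exist, since $J=\emptyset$ qualifies. By maximality,
$f'\cdot[\omega_J=z]$ is a piece with fixed set $J$, and we subtract it. As
$f'\le1$, we have $\Pr_\mu[\omega_J=z]\le d^{j-|J|}$, so $|J|\le10j$. No pair
$(J,z)$ is used twice, which bounds the number of steps.
\end{proof}

For a function $f$ on $\Omega$ and a clique $t$, the \emph{profile} of $f$ at $t$
is the function on $\Pi$ given by
\[
  f^t(\sigma)=p^{-|\sigma|}\;\E_\omega\bigl(f(\omega)\,[t(\omega)=\sigma]\bigr).
\]
It is linear in $f$. If $f$ is nonnegative, then $0\le f^t\le p^{-W}\E f$.

\begin{defi}
A piece $f$ with fixed set $J$ is \emph{tame} for a clique $t$ if $|J|\le\tau/2$
and there is a proper subset $B\subsetneq[k]$ such that
\begin{itemize}
\item for $i\in B$, the set $t_i(\omega)$ is constant on the support of $f$, and
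\item for $i\notin B$, we have $t_i\notin E(f)$.
\end{itemize}
\end{defi}

\begin{lem}
\label{lem:tame}
If $f$ is tame for $t$, then there is $K\in\cK$ such that
$f^t(\sigma)=(1+o(1))K(\sigma)$ for all $\sigma\in\Pi$.
\end{lem}
\begin{proof}
On the support of $f$, the sets $\rho_i=t_i(\omega)$ for $i\in B$ are constant.
So are the sets $U_i=t_i(\omega)\cap J$ for $i\notin B$. Let $q_0$ be the total
size of all these sets. Let $\chi(\sigma)$ indicate that $\sigma_i=\rho_i$ for
$i\in B$ and $\sigma_i\cap J=U_i$ for $i\notin B$. If $\chi(\sigma)=0$, then
$f^t(\sigma)=0$.

Suppose that $\chi(\sigma)=1$. For $i\notin B$ put $I_i=\sigma_i\setminus J$.
These sets have total size $q=|\sigma|-q_0\le W$. Draw $\omega$ proportionally to
$f$. Then $t(\omega)=\sigma$ if and only if $t_i(\omega)\setminus J=I_i$ for all
$i\notin B$. By (T3), the inclusions $I_i\subseteq t_i(\omega)$ all hold with
probability $(1+o(1))p^q$. If they hold and yet $t(\omega)\ne\sigma$, then some
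$t_i(\omega)$ with $i\notin B$ has a further cell outside $J$. This cell lies in
none of the sets $I_{i'}$, because $t(\omega)$ is a pattern. By (T3) and a union
bound, this has probability at most $k|\Gamma|(1+o(1))p^{q+1}=o(p^q)$. Hence
\[
  f^t(\sigma)=(1+o(1))\,p^{-q_0}\,(\E f)\,\chi(\sigma).
\]
Finally, fix any $i\notin B$. Splitting according to the values of $\sigma_j$ for
$j\ne i$ writes $\chi$ as a sum of $i$-terms.
\end{proof}

\subsection{Branching on Exceptional Vertices}

A piece may fail to be tame because a vertex of $t$ is exceptional for it. We
then split the piece according to the set held by that vertex, and decompose
again. Only the cliques for which this happens $k$ times in a row cause a loss.

\begin{lem}
\label{lem:branch}
Let $f:\Omega\to[0,1]$. For every clique $t$ there is a decomposition
\[
  f=\mathit{tame}_t+\mathit{small}_t+\mathit{rare}_t
\]
into nonnegative functions, where $\mathit{tame}_t$ is a sum of pieces that are
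tame for $t$, such that
\[
  \E\,\mathit{small}_t\le kd^{-j_0}\quad\text{for each }t,
  \qquad\text{and}\qquad \sum_t\E\,\mathit{rare}_t\le m^k.
\]
\end{lem}
\begin{proof}
We prove a more general claim. Let $B\subseteq[k]$, and fix vertices $v_i\in V_i$
for $i\in B$ such that each $v_i(\omega)$ is constant on the support of $f$. Put
$u=k-|B|$ and $j=12^{|B|}j_0$. We claim that the cliques $t$ extending
$(v_i)_{i\in B}$ have decompositions as above with
\[
  \E\,\mathit{small}_t\le ud^{-j},\qquad \sum_t\E\,\mathit{rare}_t\le m^u\,\E f.
\]
The lemma is the case $B=\emptyset$. We use induction on $u$. If $u=0$, there is
at most one such clique, and we take $\mathit{rare}_t=f$.

Let $u>0$. Apply Lemma~\ref{lem:pieces} with parameter $j$, and put the remainder
into $\mathit{small}_t$. By~\eqref{eq:tau}, all fixed sets have size at most
$\tau/2$. Let $f'$ be one of the pieces. If $t_i\notin E(f')$ for all
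$i\notin B$, then $f'$ is tame for $t$ and we put it into $\mathit{tame}_t$.
Otherwise, take the least $i\notin B$ with $t_i\in E(f')$. Split $f'$ into at
most $2^{|\Gamma|}$ functions according to the value of $t_i(\omega)$. Decompose
each of them by the induction hypothesis, applied to $B\cup\{i\}$ with $v_i=t_i$.

The functions to which we apply the hypothesis depend only on $f'$ and on the
vertex $t_i$. For each $f'$ there are at most $m$ such vertices. Hence
\[
  \sum_t\E\,\mathit{rare}_t\le\sum_{f'}m\cdot m^{u-1}\,\E f'\le m^u\,\E f.
\]
For a fixed $t$, the hypothesis is used at most $4^{|\Gamma|}d^{10j}$ times.
Hence
\[
  \E\,\mathit{small}_t\le d^{-j}+4^{|\Gamma|}d^{10j}(u-1)d^{-12j}\le ud^{-j}.
  \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

The cone $\cK$ is finitely generated, hence closed. By
Proposition~\ref{prop:cone}, the distance $\Delta$ from $F$ to $\cK$ in the
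maximum norm on $\Pi$ is positive. It is at most $1$ and does not depend on $n$.
Put $\eta=\Delta/2$.

Suppose that $r=\rk(M^\gamma_A)<|A|/n^\varepsilon$ for some set $A$ of cliques
and some $\gamma\in[0,\eta]$. Restrict a factorization to the rows $S_\omega$.
By~\eqref{eq:slack}, we obtain nonnegative functions $f_l$ and $w_l$ such that
\begin{equation}
\label{eq:factorization}
  F(t(\omega))+\gamma=\sum_{l=1}^rw_l(t)f_l(\omega)
  \qquad(t\in A,\ \omega\in\Omega).
\end{equation}
We drop the zero summands and rescale so that $\max_\omega f_l(\omega)=1$. Then
$w_l(t)\le2$ for all $l$ and $t$.

Apply Lemma~\ref{lem:branch} to each $f_l$. By averaging, there is $t\in A$ for
which the rare parts of all the $f_l$ have total mean at most
\[
  rm^k/|A|\le d^{k(W+3)}n^{-\varepsilon}\le d^{-W}.
\]
Since $r\le n^k\le d^{kaW}$, the small parts have total mean at most
$rkd^{-j_0}\le kd^{-W}$.

Fix this $t$, regard both sides of~\eqref{eq:factorization} as functions of
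$\omega$, and take their profiles at $t$. By (T2) and the independence of the
coordinates of $\omega$, we have $\Pr[t(\omega)=\sigma]=(1+o(1))p^{|\sigma|}$.
The left-hand side therefore has profile $F+\gamma+o(1)$. On the right-hand side,
the small and rare parts contribute at most $2(k+1)d^{-W}p^{-W}=o(1)$. By
Lemma~\ref{lem:tame}, whose relative error is uniform over all pieces, the tame
parts contribute $(1+o(1))K$ for some $K\in\cK$.

It follows that $K=F+\gamma+o(1)$ on $\Pi$. The distance from $F$ to $\cK$ is
then at most $\Delta/2+o(1)$, which is false for large $n$. \qed

\section{Applications}
\label{sec:applications}

Theorem~\ref{thm:main} concerns interpretations that serve all programs with a
given interface. We now give lower bounds for two specific tasks that arise
from~\cite{CCNR}.

\subsection{Unfolding Universal Quantifiers}

The language \LPCQ{} has constraints that are quantified over the answers of a
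query. They are evaluated in~\cite{CCNR} by writing one inequality per answer,
and that paper leaves open how this unfolding could be avoided. Consider the
constraint
\begin{equation}
\label{eq:forall}
  \forall\alpha\in Q(\db):\quad\sum_{x\in X}y_{x,\alpha(x)}\le1,
\end{equation}
on nonnegative unknowns $y_{x,a}$. It is expressible in \LPCQ{} by taking for
$y_{x,a}$ the weight of the answer $a$ of a separate unary query for each $x$.
Apart from the sign constraints, it can be rewritten with $O(\fact(\db))$
inequalities, by applying Martin's dualization~\cite{Martin} to
Theorem~\ref{thm:ccnr}. For chordal queries, little more is possible.

\begin{cor}
Let $Q$ be a chordal self-join-free join query and let $\varepsilon>0$. The
database $\db'$ of Theorem~\ref{thm:main} can be chosen so that every linear
system whose projection on the unknowns $y$ is the solution set
of~\eqref{eq:forall} over $\db'$ has at least $\fact(\db)/|\db|^\varepsilon$
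inequalities. If any two variables of $Q$ share an atom, this number is at least
$|Q(\db)|/|\db|^\varepsilon$.
\end{cor}
\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:main}. For a stable set
$S$, put $y_{x,a}=1$ if $x\in K$ and $\lambda_x(a)\in S$, and $y_{x,a}=0$
otherwise. This point satisfies~\eqref{eq:forall} over $\db'$. Its slack in the
inequality of $\alpha$ is $1-|S\cap\lambda(\alpha)|$. Lemma~\ref{lem:yan} now
applies to the transpose of $M^0_{A'}$. The system has at least one inequality,
and we conclude as before. If any two variables share an atom, then every
decomposition has $X$ as a bag, so $\fact(\db)\ge|Q(\db)|$.
\end{proof}

Thus, for clique queries, plain unfolding is optimal in the worst case up to a
factor $|\db|^\varepsilon$.

\subsection{The \texorpdfstring{$s$}{s}-Measure with Capacities}

Let $P$ and $H$ be directed graphs. Give each pair of a vertex $x$ of $P$ and a
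vertex $v$ of $H$ a capacity $c(x,v)\ge0$. Let $s(c)$ be the largest total weight
that can be put on the homomorphisms from $P$ to $H$ when those mapping $x$ to
$v$ may carry at most $c(x,v)$. With unit capacities this is the $s$-measure of
Wang, Ramon and Fannes~\cite{WRF}, in the form used in~\cite{CCNR}. For fixed
capacities it is a single number, so a lower bound on size requires that the
capacities vary.

A \emph{parametric program} maximizes a fixed linear function $o(\xi)$ subject to
fixed linear equations and inequalities in $(\xi,c)$. It may depend arbitrarily
on $P$ and $H$. It has \emph{ratio} $1+\eta$ if its optimal value lies between
$s(c)$ and $(1+\eta)s(c)$ for all $c\ge0$.

\begin{cor}
Let $P$ be a loopless pattern whose underlying graph has a clique of size
$k\ge2$, and let $0<\varepsilon<1$. There is $\eta>0$ such that, for all large
$n$, there is a graph $H$ with $O(n)$ vertices on which every parametric program
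of ratio $1+\eta$ has at least $n^{k-\varepsilon}$ inequalities.
\end{cor}
\begin{proof}
Let $K$ be the clique. Take $G$ and $\eta_0$ from Theorem~\ref{thm:core} for
$\varepsilon/2$, with parts $(V_x)_{x\in K}$, and put $\eta=\eta_0/k$. For each
vertex $x\notin K$ of $P$, let $V_x$ consist of one new vertex. For each arc
$(x,y)$ of $P$, the graph $H$ has all arcs from $V_x$ to $V_y$, except that when
$x,y\in K$ we keep only the pairs that are adjacent in $G$.

Take a parametric program with $r$ inequalities. Add a variable $z$, the
constraints $z\le o(\xi)$ and $c\ge0$, and the equations $c(x,v)=0$ for
$v\notin V_x$. We get a polyhedron with $r+O(n)$ inequalities. For such
capacities, every homomorphism of positive weight maps $K$ to a clique of $G$. At
least $k-1$ vertices of this clique lie outside any given stable set $S$.
Therefore
\[
  \varphi_S=\sum_{x\in K}\ \sum_{v\in V_x\setminus S}c(x,v)-\frac{k-1}{1+\eta}\,z
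\]
is nonnegative on the polyhedron.

A clique $t$ extends to a homomorphism that maps each $x$ into $V_x$. Let $c$ be
the indicator of the pairs used by this homomorphism. Then $s(c)=1$, so the
polyhedron has a point with these capacities and with $z=1$. At this point
$\varphi_S=1+\gamma-|S\cap t|$, where $\gamma=(k-1)\eta/(1+\eta)\le\eta_0$.
Lemma~\ref{lem:yan} gives $r+O(n)\ge(1-o(1))n^{k-\varepsilon/2}$, and the claim
follows.
\end{proof}

If the underlying graph of $P$ is chordal and $k$ is its clique number, then the
factorized interpretation gives an exact parametric program with $O(n^k)$
inequalities. The exponent $k$ is then optimal.

\section{Conclusion and future work}

Among self-join-free join queries, with the interfaces considered here, the
chordal queries are exactly those for which a few deletions always make the
factorized interpretation nearly optimal. For them, programs that see only the
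weights of single values have the same worst-case exponent as programs that see
the weight of every input tuple.

We did not determine the exponent of every non-chordal query. The clique
embedding power can be smaller than the submodular width~\cite{FKZ23}, and we do
not know whether the exponent can then depend on the interface. Variables that no
weight expression can reach, such as existentially quantified ones, are also
outside our dichotomy. Our hard databases come from a random choice of tables,
and an explicit construction would be of interest. Finally, our bounds are on the
size of linear programs. They do not limit algorithms that generate columns for
one given objective, and they do not apply to semidefinite programs.

\begin{thebibliography}{GLM+16}

\bibitem[ANS17]{ANS}
M.~Abo Khamis, H.~Q. Ngo, and D.~Suciu.
What do Shannon-type inequalities, submodular width, and disjunctive Datalog have
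to do with one another? In \emph{PODS}, 2017.

\bibitem[AFH+19]{AFHMS}
P.~Aboulker, S.~Fiorini, T.~Huynh, M.~Macchia, and J.~Seif.
Extension complexity of the correlation polytope.
\emph{Operations Research Letters}, 47(1), 2019. arXiv:1806.00541.

\bibitem[AFF+17]{AFFHM}
M.~Aprile, Y.~Faenza, S.~Fiorini, T.~Huynh, and M.~Macchia.
Extension complexity of stable set polytopes of bipartite graphs.
In \emph{WG}, 2017. arXiv:1702.08741.

\bibitem[AGM13]{AGM}
A.~Atserias, M.~Grohe, and D.~Marx.
Size bounds and query plans for relational joins.
\emph{SIAM Journal on Computing}, 42(4), 2013.

\bibitem[BFMY83]{BFMY}
C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis.
On the desirability of acyclic database schemes.
\emph{Journal of the ACM}, 30(3), 1983.

\bibitem[BV25]{BV}
C.~Berkholz and H.~Vinall-Smeeth.
Factorised representations of join queries: tight bounds and a new dichotomy.
arXiv:2503.20438, 2025.

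\bibitem[CCNR24]{CCNR}
F.~Capelli, N.~Crosetti, J.~Niehren, and J.~Ramon.
Linear programs with conjunctive database queries.
\emph{Logical Methods in Computer Science}, 20(1), 2024. arXiv:2210.16694.

\bibitem[CLRS16]{CLRS}
S.~O. Chan, J.~R. Lee, P.~Raghavendra, and D.~Steurer.
Approximate constraint satisfaction requires large LP relaxations.
\emph{Journal of the ACM}, 63(4), 2016.

\bibitem[FMP22]{FMP}
Y.~Faenza, G.~Mu\~noz, and S.~Pokutta.
New limits of treewidth-based tractability in optimization.
\emph{Mathematical Programming}, 191, 2022. arXiv:1807.02551.

\bibitem[FKZ23]{FKZ23}
A.~Z. Fan, P.~Koutris, and H.~Zhao.
The fine-grained complexity of Boolean conjunctive queries and sum-product
problems. In \emph{ICALP}, 2023. arXiv:2304.14557.

\bibitem[FKZ24]{FKZ24}
A.~Z. Fan, P.~Koutris, and H.~Zhao.
Tight bounds of circuits for sum-product queries.
\emph{Proceedings of the ACM on Management of Data}, 2(2), 2024.

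\bibitem[FKPT13]{FKPT}
S.~Fiorini, V.~Kaibel, K.~Pashkovich, and D.~O. Theis.
Combinatorial bounds on nonnegative rank and extended formulations.
\emph{Discrete Mathematics}, 313(1), 2013.

\bibitem[GHT18]{GHT}
J.~Gajarsk\'y, P.~Hlin\v{e}n\'y, and H.~R. Tiwary.
Parameterized extension complexity of independent set and related problems.
\emph{Discrete Applied Mathematics}, 248, 2018. arXiv:1511.08841.

\bibitem[Gav74]{Gavril}
F.~Gavril.
The intersection graphs of subtrees in trees are exactly the chordal graphs.
\emph{Journal of Combinatorial Theory, Series B}, 16(1), 1974.

\bibitem[G\"o\"o15]{Goos}
M.~G\"o\"os.
Lower bounds for clique vs.\ independent set. In \emph{FOCS}, 2015.

\bibitem[GLM+16]{GLMWZ}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman.
Rectangles are nonnegative juntas.
\emph{SIAM Journal on Computing}, 45(5), 2016.

\bibitem[GPW17]{GPW}
M.~G\"o\"os, T.~Pitassi, and T.~Watson.
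Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.

\bibitem[HT21]{HT}
P.~Hrube\v{s} and N.~Talebanfard.
On the extension complexity of polytopes separating subsets of the Boolean cube.
arXiv:2105.11996, 2021.

\bibitem[KMR17]{KMR}
P.~K. Kothari, R.~Meka, and P.~Raghavendra.
Approximating rectangles by juntas and weakly-exponential lower bounds for LP
relaxations of CSPs. In \emph{STOC}, 2017.

\bibitem[Mar91]{Martin}
R.~K. Martin.
Using separation algorithms to generate mixed integer model reformulations.
\emph{Operations Research Letters}, 10(3), 1991.

\bibitem[Mar13]{Marx}
D.~Marx.
Tractable hypergraph properties for constraint satisfaction and conjunctive
queries. \emph{Journal of the ACM}, 60(6), 2013.

\bibitem[WRF13]{WRF}
Y.~Wang, J.~Ramon, and T.~Fannes.
An efficiently computable subgraph pattern support measure: counting independent
observations. \emph{Data Mining and Knowledge Discovery}, 27(3), 2013.

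\bibitem[Yan91]{Yan}
M.~Yannakakis.
Expressing combinatorial optimization problems by linear programs.
\emph{Journal of Computer and System Sciences}, 43(3), 1991.

\end{thebibliography}

\end{document}
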